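# A Sharp Threshold for the Round Complexity of Linear Optimization over Product Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem

$$\min\{c^\top x:\ x\in K_1\times\cdots\times K_m,\ \mathbf A^\top x=b\},$$

where $\mathbf A\in\mathbb R^{n\times d}$, $b$ and $c$ are explicit. Each compact convex block $K_i$ has dimension at most $k$ and is accessible only through a $\nu$-self-concordant barrier. We ask how many adaptive rounds of barrier queries are needed when computation between rounds is free. For polynomially bounded, polynomially conditioned instances with a given interior point, solved to inverse polynomial accuracy, the answer changes abruptly at $\nu=2$.

For every fixed $\nu<2$ and any $k$, it suffices to use $O(\log n)$ rounds of $O(\log n)$ queries per block. For constant $k$, the problem reduces to $O(\log^2 n)$ box-constrained linear programs and can be solved in time $\widetilde O(nd+d^{2.5})$. Zhang and Wright recently obtained this running time for $\nu=1$.

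For every fixed $\nu>2$, $p\ge1$ and sufficiently large constant $k$, randomized algorithms that make $n^p$ queries per block in each round need $n^{1/2-O(p/k)}$ rounds. The bound is unconditional, and we give an algorithm with $\widetilde O(n^{1/2-\Omega(p/k)})$ rounds. Thus the exponent $1/2$ of interior-point methods is optimal over the class of constant-dimensional black-box blocks, even with unlimited computation on the constraint matrix. The case $\nu=2$ remains open.

## 1 Introduction

Many problems in learning and operations research tie small convex constraints together through linear equations. Empirical risk minimization is the standard example [LSZ19, LPT+25]. Its dual is an instance of *linear optimization over product domains*:

$$\min_{x\in K,\ \mathbf A^\top x=b}c^\top x,\qquad K=\prod_{i=1}^mK_i,\quad K_i\subseteq\mathbb R^{n_i},\quad \sum_in_i=n.\tag{1}$$

Each block $K_i$ comes with a black-box self-concordant barrier $\phi_i$ of parameter $\nu$.

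Classical interior-point methods (IPMs) solve (1) in $\widetilde O(\sqrt{m\nu})$ iterations [Ren88, NN94]. When the blocks are intervals, (1) is a linear program (LP). Lewis weights then reduce the count to $\widetilde O(\sqrt d)$ [LS14] and lead to time $\widetilde O(nd+d^{2.5})$ [BLL+21]. For general blocks of constant dimension, Liu, Peng, Tang, Weng and Yang [LPT+25] obtain time $\widetilde O(nd+d^6\sqrt n)$ with $\widetilde O(\sqrt n)$ iterations. Zhang and Wright [ZW26] match both LP bounds for constant-dimensional blocks with $\nu=1$, through a block version of the Lewis-weight IPM.

All of these methods consult the barriers throughout their run. If a few consultations were enough, (1) would reduce to a few explicit convex programs and could inherit their algorithms. If a square-root number were necessary, then no reweighting, acceleration or linear algebra could remove the square root from black-box IPMs. Known oracle lower bounds do not decide between these possibilities. They hide one high-dimensional function, whereas in (1) every hidden object is small and the coupling is public. We therefore ask:

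*How many times must an algorithm for (1) return to the barriers, if all other computation is free?*

### 1.1 Our Results

A *query* names a block and a point. It returns the value, gradient and Hessian of $\phi_i$ there, or reports that the point is not interior. As in [ZW26], the Fenchel conjugate $\phi_i^*$ may also be queried; our algorithms never do so. A *round* is a batch of queries, all chosen before any of them is answered.

For $U\ge2$, a *$(k,\nu,U)$-instance* of (1) satisfies the following conditions.

- Each $K_i$ is compact and convex, has dimension $n_i\le k$, and lies in the ball of radius $U$ about the origin. Its barrier has parameter at most $\nu$.
- The entries of $\mathbf A,b,c$ are at most $U$ in absolute value, and $\mathbf A^\top\mathbf A\succeq U^{-2}\mathbf I$.
- A feasible point $x^0$ is given, and each $K_i$ contains the ball of radius $1/U$ about $x_i^0$.

For $\delta\in(0,1)$, a *$\delta$-solution* is a point $x\in K$ with $\|\mathbf A^\top x-b\|_2\le\delta$ and $c^\top x\le\mathrm{OPT}+\delta$. We write $L=\log(nU/\delta)$.

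**Theorem 1 (Below the threshold).** *Fix $\nu<2$ and consider $(k,\nu,U)$-instances.*

1. *A deterministic algorithm finds a $\delta$-solution in $O(L)$ rounds, with $O(L)$ queries per block in each round. The constants depend only on $\nu$.*
2. *For constant $k$, a $\delta$-solution can be obtained from $O(L^2)$ box-constrained LPs, each with $O(nL)$ variables and $d$ equations. With unit-cost arithmetic and queries, it can be found with high probability in time $\widetilde O(nd+d^{2.5})$.*

Part 1 counts oracle rounds, not linear system solves: between rounds the algorithm solves a second-order cone program. Part 2 extends the running time of [ZW26] from $\nu=1$ to every $\nu<2$. It uses the LP solver as a black box.

**Theorem 2 (Above the threshold).** *There is an absolute constant $C$ with the following property. Fix $\nu>2$, $p\ge1$ and $k\ge Cp$, and let $n$ be sufficiently large. Suppose that a randomized algorithm makes at most $n^p$ queries per block in each round, and finds a $(1/n)$-solution with probability at least $2/3$ on every $(k,\nu,n^2)$-instance with $n$ variables. Then its worst-case number of rounds is at least*

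$$n^{1/2-Cp/k}.$$

The algorithm may perform any computation between rounds, and it need not follow a central path. Hence, for $\nu>2$ and any $\varepsilon>0$, no method that uses $n^{o(1)}$ rounds of polynomially many queries per iteration can solve all constant-dimensional instances in $\widetilde O(n^{1/2-\varepsilon})$ iterations. Since $d\le n$, the same holds for $\widetilde O(d^{1/2-\varepsilon})$. Here the exponent of the query budget is fixed independently of $k$.

The loss of order $p/k$ in the exponent is necessary.

**Theorem 3 (Matching upper bound).** *Fix any $\nu$. For every $Q\ge1$, a deterministic algorithm with at most $Q$ queries per block in each round finds a $\delta$-solution of any $(k,\nu,U)$-instance in*

$$O\big((1+\sqrt m\,Q^{-1/(4k)})\,L^2\big)$$

*rounds.*

### 1.2 Related Work

**Product domains.** The works [LSZ19, LPT+25, ZW26] optimize running time within an IPM. Dong, Jiang, Lee, Padmanabhan and Ye [DJL+22] minimize decomposable functions with a nearly linear total number of oracle calls, made sequentially. Our subject is how many of the calls must be sequential.

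**Inner approximation.** Replacing blocks by inner models goes back to Dantzig and Wolfe [DW60]. Hochbaum and Shanthikumar [HS90] reduce separable convex problems to sequences of LPs, and iterative refinement [AKPS19] obtains high accuracy from constant-factor models. Our outer loop is of this kind. Its new ingredient is a covering lemma for $\nu<2$, which starts from a quantitative form of the fact that a corner forces $\nu\ge2$ [NN94].

**Lower bounds.** Nemirovski [Nem94] proved the first polynomial lower bound for highly parallel convex minimization; see also [DG19]. Bubeck, Jiang, Lee, Li and Sidford [BJL+19] raised it to nearly the square root of the dimension. These proofs hide nearly orthogonal directions in a high-dimensional oracle, which constant-dimensional blocks cannot do. Lower bounds for explicit LPs, such as [DNT08, AGV22], concern methods that follow central paths.

**Computation inside convex programs.** Feige and Kilian [FK97] check long computations through short algebraic fingerprints of checkpoints. Kalai, Raz and Regev [KRR16] use no-signaling proofs to encode computation robustly in LPs. We borrow the ideas of fingerprinting and of locally consistent distributions, the latter as in [SA90]. To reach the exponent $1/2$, we need a program of size only slightly above $T^2$ for $T$ steps. Section 6 constructs a hash and a recursion that achieve this.

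## 2 Overview

### 2.1 Covering a Block by Few Ellipsoids

Let $x$ be close to the boundary of a block. Near the apex of a cone, there are many different directions in which one can travel far from $x$. We show that for $\nu<2$ all such directions are nearly parallel in the local norm. Consequently, a constant fraction of every segment leaving $x$ stays near the segment from $x$ to the center of the block. Logarithmically many Dikin ellipsoids along this one segment cover a constant-factor shrinking of the block toward $x$. Optimizing over their convex hull reduces the gap by a constant factor.

### 2.2 Hiding a Function in a Block

For $\nu>2$ we can place small bumps on a second-order cone. The heights of the bumps store a function on a grid, and each query reads only one height. Such a block performs a table lookup. We chain $T$ random lookups, each addressed by the earlier results, so that the optimal value reveals the end of the chain.

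### 2.3 Controlling the Error

A convex program cannot exclude mixtures of states, and a lookup may multiply the mass on wrong states by a large factor. A direct chain would therefore need exponentially small $\delta$.

We instead divide a run of steps into $B$ segments and make $B$ copies of each. In segment $t$, mass is sent to a copy chosen by hashing the initial state of the run with seed $t$. Only the copy holding the true state can turn correct mass into wrong mass, and it does so in proportion to the wrong mass that it receives. A wrong initial state reaches this copy in few segments.

Each level of this recursion multiplies the number of steps by $B$ and the size by $B^2$, which gives the square root. The main difficulty is that the collision bound must follow from far fewer linear equations than there are states.

## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. The notation $\widetilde O$ hides powers of $L$. For a barrier $\phi$ and an interior point $x$, let

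$$\|h\|_x^2=h^\top\nabla^2\phi(x)h,\qquad g_x=-\nabla\phi(x),\qquad \mathcal E(x)=\{x+h:\|h\|_x\le1\}.$$

In statements about a single block we drop the index $i$.

### 3.2 Self-concordant Barriers

**Definition 4.** A convex $C^3$ function $\phi$ on the interior of a closed convex set $K$ is a *$\nu$-self-concordant barrier* if it tends to infinity at the boundary and satisfies $|D^3\phi(x)[h,h,h]|\le2\|h\|_x^3$ and $|g_x^\top h|\le\sqrt\nu\|h\|_x$.

The parameter is always at least $1$. Restricting $\phi$ to an affine subspace that meets the interior preserves the definition.

**Lemma 5** ([NN94, Nes04]). *Let $x$ be an interior point.*

1. *$\mathcal E(x)\subseteq K$. If $\rho=\|y-x\|_x<1$, then $(1-\rho)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-\rho)$.*
2. *$g_x^\top(y-x)\ge-\nu$ for every $y\in K$.*
3. *For interior $y$ and $\rho=\|y-x\|_x$, we have $(g_x-g_y)^\top(y-x)\ge\rho^2/(1+\rho)\ge\rho-1$.*
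4. *For such $y$, the quantity $\phi(y)-\phi(x)+g_x^\top(y-x)$ is at least $\omega(\rho)=\rho-\ln(1+\rho)$. If $\rho<1$, it is at most $\omega_*(\rho)=-\rho-\ln(1-\rho)$.*

**Lemma 6.** *If $x$ is interior and $x+h\in K$, then $\|h\|_x\le g_x^\top h+2\nu+2$. In particular, $x\pm h\in K$ implies $\|h\|_x\le2\nu+2$, and every recession direction $e$ satisfies $\|e\|_x\le g_x^\top e$.*

*Proof.* Let $y=x+h/2$. Point 2 at $y$ gives $-g_y^\top h/2\le\nu$. Point 3 then gives $\|h\|_x/2-1\le g_x^\top h/2+\nu$. For the consequences, choose the sign of $h$ with $g_x^\top h\le0$, or take $h=Re$ with $R\to\infty$. □

## 4 Barrier Parameter Below Two

Throughout this section $\nu=2-\gamma$ with $0<\gamma\le1$, so the additive constant in Lemma 6 is at most $6$. Call $z\in K$ *central* if $z-(v-z)/12\in K$ for all $v\in K$. The algorithm rests on the following lemma.

**Lemma 7 (Covering).** *For every $\eta\in(0,1]$ there is $\theta=\theta(\nu,\eta)>0$ with the following property. Let $K$ be a block in the ball of radius $U$, let $z$ be central, and suppose that $K$ contains the ball of radius $\varrho$ about $x$. One can list $O(\eta^{-1}\log(2U/(\eta\varrho)))$ interior points $p$ of $K$ on the segment $[x,z]$, without any queries, such that every $q\in x+\theta(K-x)$ satisfies $\|q-p\|_p\le\eta$ for one of them.*

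### 4.1 Planar Sections

We first show that the width of a planar section grows sublinearly.

**Lemma 8.** *Let $P$ be a compact planar convex set with a $\nu$-self-concordant barrier, and let $\ell$ be a nonconstant affine function with $\min_P\ell=0$. Let $w(y)$ be the length of the chord $P\cap\{\ell=y\}$ in a fixed norm, or zero if the chord is empty. Put $M=4+50/\gamma$. Then for all $y>0$,*

$$w(My)\le\frac{M}{1+\gamma/4}\,w(y).$$

*Proof.* Rescale so that $y=1$, put $\epsilon=\gamma/4$, and suppose that $w(1)<(1+\epsilon)w(M)/M$. Choose affine coordinates in which a minimizer of $\ell$ is the origin and the chord at height $M$ has ends $Me_1$ and $Me_2$. Then $\ell=x_1+x_2$.

The chord at height $1$ contains $[e_1,e_2]$, whose length is $w(M)/M$. Hence this chord lies in $\{x_1,x_2\ge-\epsilon\}$. It follows that $(-2\epsilon,2)\notin P$, since otherwise scaling toward the origin would give a point of height $1$ with $x_1<-\epsilon$.

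Consider the interior point $\bar x=(2,2)$. Since $\mathcal E(\bar x)\subseteq P$, we have $\|e_1\|_{\bar x}\ge1/(2+2\epsilon)$. Also $\bar x+(M-4)e_1\in P$, so Lemma 6 gives

$$g_{\bar x}^\top e_1\ge\frac1{2+2\epsilon}-\frac6{M-4}.$$

The same holds for $e_2$. Applying Point 2 of Lemma 5 to the origin yields

$$\nu\ge g_{\bar x}^\top\bar x\ge\frac2{1+\epsilon}-\frac{24}{M-4}\ge2-\frac\gamma2-\frac{24\gamma}{50}>2-\gamma,$$

a contradiction. □

**Lemma 9.** *For every $\eta\in(0,1]$ there is $R=R(\nu,\eta)\ge4$ with the following property. Let $x$ be interior to a block $K$, and put $g=g_x$. If $x+h_j\in K$ and $g^\top h_j\ge R$ for $j=1,2$, then*

$$\left\|\frac{h_1}{g^\top h_1}-\frac{h_2}{g^\top h_2}\right\|_x\le\frac\eta{100}.$$

*Proof.* We may assume that $h_1,h_2$ are linearly independent. Let $P$ be the intersection of $K-x$ with their span. Put $y_0=\min_{h\in P}g^\top h\in[-2,0]$ and $\ell(h)=g^\top h-y_0$, and measure lengths in $\|\cdot\|_x$.

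Lemma 6 gives $w(1)\le14$. For $R=M^J$, Lemma 8 gives $w(R)\le14R(1+\gamma/4)^{-J}$. The chord at height $R$ contains both points $(R+y_0)h_j/g^\top h_j$, and $R+y_0\ge R/2$. The norm in the statement is therefore at most $28(1+\gamma/4)^{-J}$. Take $J$ large enough. □

### 4.2 Proof of the Covering Lemma

*Proof of Lemma 7.* Take $R$ from Lemma 9 and set $\theta=\eta/(1000R)$. Let $q=x+\theta(v-x)$ with $v\in K$, and write $p(t)=x+t(z-x)$.

**A nearby point on the segment.** We claim that $\|q-p(t)\|_q\le\eta/10$ for some $t\in[0,1/2]$. If $\|q-x\|_q\le\eta/10$, take $t=0$.

Otherwise put $g=g_q$, $h_1=(v-x)/2$ and $h_2=(z-x)/2$. Both $q+h_1$ and $q+h_2$ are convex combinations of $x,v,z$. Since $q-x=2\theta h_1$, Lemma 6 gives $g^\top h_1\ge50R-6$. Since $x\in K$, Point 2 of Lemma 5 shows that $\alpha:=g^\top(q-x)$ lies in $(0,2]$.

Because $z$ is central, $K$ contains the point

$$z'=z-\frac{v-z}{12}=x+\frac{13h_2-h_1}{6}.$$

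Hence $g^\top(z'-x)=g^\top(z'-q)+\alpha\ge-2$. This gives $13\,g^\top h_2\ge g^\top h_1-12\ge13R$.

Lemma 9 now applies at $q$. We have $q-x=\alpha h_1/g^\top h_1$. For $t=\alpha/(2g^\top h_2)\le1/2$, we also have $p(t)-x=\alpha h_2/g^\top h_2$. Thus $\|q-p(t)\|_q\le\eta/50$, which proves the claim.

**Discretization.** List $p(0)$ and the points $p(t')$ for $t'=\frac12(1+\eta/100)^{-j}$, $j\ge0$, stopping once $t'<t_0:=\eta\varrho/(400U)$. Let $p=p(t)$ be the point found above. By Point 1 of Lemma 5, $\|q-p\|_p\le\eta/9$.

If $t\ge t_0$, choose a listed $t'\in[t,(1+\eta/100)t]$. Since $p\pm t(z-x)\in K$, Lemma 6 gives $\|p(t')-p\|_p\le0.06\eta$.

If $t<t_0$, choose $t'=0$. The ball of radius $\varrho/2$ about $p$ lies in $K$, so $\|p(0)-p\|_p\le(12/\varrho)\cdot2Ut\le0.06\eta$.

In both cases $\|q-p(t')\|_{p(t')}\le(\eta/9+0.06\eta)/0.94\le\eta$. □

### 4.3 The Algorithm

For the running time we use the following solver.

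**Proposition 10** ([BLL+21]). *Consider a feasible LP with $N$ variables in $[0,1]$, $d$ equations, and data bounded by $W\ge2$. In time $(Nd+d^{2.5})\,\mathrm{polylog}(NW/\xi)$, one can find with high probability a point of $[0,1]^N$ that satisfies each equation within $\xi$ and has objective at most the optimum plus $\xi$.*

*Proof of Theorem 1.* **Central points.** The assumptions on $x^0$ give $\phi_i(x_i^0)-\min\phi_i=O(\log U)$. The damped Newton method therefore finds, in $O(\log U)$ rounds, a point $z_i$ with Newton decrement at most $1/2$ [Nes04]. Lemma 6 gives $\|v-z_i\|_{z_i}\le12$ for all $v\in K_i$, so $z_i$ is central.

**Models.** Let $\zeta=(\delta/(nU))^{C_0}$ for a sufficiently large constant $C_0$. Every iterate $x$ will have the ball of radius $\varrho=\zeta/U$ about $x_i$ inside $K_i$. In one round, we query the points of Lemma 7 in every block. From the answers we form explicit sets $M_i$ with

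$$\theta'(K_i-x_i)\subseteq M_i\subseteq K_i-x_i.\tag{2}$$

For Part 1, take $\eta=1$ and $M_i=\mathrm{conv}\bigcup_p\mathcal E(p)-x_i$. Then $\theta'=\theta$.

For Part 2, take $\eta=1/\sqrt k$. For each listed $p$, choose a basis $b_1,\dots,b_{n_i}$ that is orthonormal in $\|\cdot\|_p$. The points $p\pm b_j$ lie in $K_i$, and their convex hull contains the local ball of radius $\eta$ about $p$. Let $v_1,\dots,v_J$ be all these points, so that $J=O(L)$, and set

$$M_i=\Big\{\frac1J\sum_{j=1}^J\lambda_j(v_j-x_i):\ \lambda\in[0,1]^J\Big\}.$$

Then (2) holds with $\theta'=\theta/J$, using the largest $J$ among the blocks.

**Iteration.** Start at $x^0$. In each iteration, solve

$$\min\Big\{c^\top h:\ \mathbf A^\top h=0,\ h\in\prod_iM_i\Big\}\tag{3}$$

with objective error at most $\xi$ and $|\mathbf A^\top h|\le\xi$. Then replace $x$ by $(1-\zeta)(x+h)+\zeta x^0$. This update preserves the required balls.

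The objective varies by at most $D=2nU^2$ on $K$. Run $I=\lceil\ln(2D/\delta)/\theta'\rceil$ iterations with $\xi=\zeta/(IU^2)$. At all times $|\mathbf A^\top x-b|\le I\xi\le\delta$, so some vector $e$ with $|e|\le\zeta/U$ satisfies $\mathbf A^\top e=\mathbf A^\top x-b$.

Let $x^*$ be optimal and put $v=(1-\zeta)x^*+\zeta(x^0+e/\zeta)$. Then $v\in K$, $\mathbf A^\top v=\mathbf A^\top x$ and $c^\top v\le\mathrm{OPT}+\zeta D$. By (2), the vector $\theta'(v-x)$ is feasible for (3). Hence

$$c^\top x^{\rm new}-\mathrm{OPT}\le(1-\theta')(c^\top x-\mathrm{OPT})+3\zeta D.$$

For large $C_0$ we have $\zeta\le\theta'\delta/(6D)$, so the final point is a $\delta$-solution.

**Cost.** In Part 1, $I=O(L)$. In Part 2, $I=O(L^2)$, and (3) is a box-constrained LP in the variables $\lambda$. It has $O(nL)$ variables and data bounded by $\mathrm{poly}(nU)$, and it can be formed in time $O(ndL)$. Proposition 10 completes the proof. □

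## 5 Blocks That Hide a Function

We now turn to $\nu>2$. Write points of $\mathbb R^{s+2}$ as $x=(\kappa,u,w)$ with $u\in\mathbb R^s$, and let $e=(0,0,1)$.

**Lemma 11.** *For every $\nu>2$ and $s\ge1$ there is $\epsilon\in(0,1)$ with the following property. For every $\xi\in(0,10^{-3}]$ and $H:\mathbb Z^s\to[0,1]$, there is a compact convex set $K[H]\subseteq\mathbb R^{s+2}$ with a $\nu$-self-concordant barrier $\phi_H$ such that:*

1. *$K[H]$ lies in the ball of radius $1/\xi$ about the origin and contains the ball of radius $1/4$ about $(1,0,4)$.*
2. *For every $\sigma\in\mathbb Z^s$, every point of $K[H]$ satisfies*
$$w-2\sigma^\top u+\kappa|\sigma|^2\ge\epsilon\kappa H(\sigma).\tag{4}$$
3. *Call $0$ and the points $(1,\sigma,|\sigma|^2+\epsilon H(\sigma))$ pure. If $x$ is pure and $\xi(|x|+1)^2\le\eta\le1$, then $x+\eta e\in K[H]$.*
4. *Each query to $\phi_H$ or $\phi_H^*$ determines a point $\sigma$, independently of $H$, such that the answer depends on $H$ only through $H(\sigma)$.*

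*Proof.* **The cone.** Fix a smooth $\psi:\mathbb R^s\to[0,1]$ with $\psi(0)=1$, supported in the ball of radius $1/4$. Put

$$G(y)=\sum_\sigma H(\sigma)\psi(y-\sigma),\qquad F(y)=|y|^2+\epsilon G(y).$$

The derivatives of $G$ up to order three are bounded independently of $H$. So $F$ is convex for small $\epsilon$. Let $\mathcal C$ be the closure of $\{\kappa>0,\ w>\kappa F(u/\kappa)\}$. This convex cone contains $e$ and the pure points. Since $\nabla F(\sigma)=2\sigma$, the tangent inequality for $F$ at $\sigma$ gives (4) on $\mathcal C$.

**A barrier for the cone.** Write $y=u/\kappa$ and $t=w/\kappa-|y|^2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ for $t\le1$ and $0$ for $t\ge2$. Define

$$\Psi_0(x)=-2\ln\kappa-\ln\big(t-\epsilon G(y)\chi(t)\big).$$

This function is smooth inside $\mathcal C$. It tends to infinity at the boundary: this is clear where $\kappa>0$, and as $\kappa\to0$ it follows from $\Psi_0\ge-\ln(\kappa w)$.

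Fix an interior point, with coordinates $\kappa_0,y_0,t_0$. If $t_0<1$, let $G_1$ be the first-order Taylor polynomial of $G$ at $y_0$. Otherwise let $G_1=0$. Put $\tau=t_0-\epsilon G_1(y_0)>0$ and

$$\hat\kappa=\frac\kappa{\kappa_0},\quad \hat y=\frac{y-y_0}{\sqrt\tau},\quad \hat t=\frac{t-\epsilon G_1(y)}\tau,\quad \hat u=\hat\kappa\hat y,\quad \hat w=\hat\kappa(\hat t+|\hat y|^2).$$

The terms $|y|^2$ cancel in $\hat w$. Hence $x\mapsto(\hat\kappa,\hat u,\hat w)$ is an invertible linear map, and it sends our point to $(1,0,1)$. Up to an additive constant,

$$\Psi_0=-\ln(\hat\kappa\hat w-|\hat u|^2)-\ln(1-\epsilon S),\qquad S=\frac{G(y)\chi(t)-G_1(y)}{\tau\hat t}.$$

At $(\hat y,\hat t)=(0,1)$, the derivatives of $S$ of orders zero to three are $O(1)$:

- If $t_0<1$, then $\chi=1$ nearby and $\tau\le1$. The function $(G-G_1)(y_0+\sqrt\tau\hat y)/\tau$ vanishes to first order at $\hat y=0$. Its second and third derivatives are $O(1)$ and $O(\sqrt\tau)$.
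- If $1\le t_0\le2$, then $\tau\in[1,2]$ and every factor has bounded derivatives.
- If $t_0>2$, then $S=0$ nearby.

The first term of $\Psi_0$ is the standard $2$-self-concordant barrier of the rotated second-order cone. Its Hessian at $(1,0,1)$ is $\mathrm{diag}(1,2\mathbf I,1)$. The second term changes the first three derivatives there by $O(\epsilon)$, uniformly in the point and in $H$. So $\Psi_0$ satisfies Definition 4 with parameter $2$, up to factors $1+O(\epsilon)$. For small $\epsilon$, the function $\Psi=\sqrt{\nu/2}\,\Psi_0$ is therefore a $\nu$-self-concordant barrier for $\mathcal C$.

**Making the block compact.** We use a quadratic substitution, as in [NN94]. Put

$$\mathcal A(x)=x-\xi|x|^2e,\qquad K[H]=\{x:\mathcal A(x)\in\mathcal C\},\qquad \phi_H=\Psi\circ\mathcal A.$$

Since $e\in\mathcal C$, the set $K[H]$ is convex and contained in $\mathcal C$. This gives Point 2, and Point 3 is immediate. On $K[H]$ we have $\xi|x|^2\le w\le|x|$. On the ball in Point 1, the image $\mathcal A(x)$ has $\kappa>0$ and $t>1$. This gives Point 1.

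For a direction $h$, let $v=D\mathcal A(x)[h]$. Put $\alpha=\|v\|$ and $\beta=2\xi|h|^2g^\top e$, where the norm and $g$ are those of $\Psi$ at $\mathcal A(x)$. Lemma 6 gives $\|e\|\le g^\top e$. By the chain rule,

$$|D\phi_H[h]|\le\sqrt\nu\,\alpha,\qquad D^2\phi_H[h,h]=\alpha^2+\beta,$$

$$|D^3\phi_H[h,h,h]|\le2\alpha^3+3\alpha\beta\le2(\alpha^2+\beta)^{3/2}.$$

Hence $\phi_H$ is a $\nu$-self-concordant barrier for $K[H]$.

**Locality.** Consider the disjoint cells $\Omega_\sigma=\{\kappa>0,\ |u/\kappa-\sigma|\le1/3\}$, and extend $\phi_H$ by $+\infty$. Points with $\kappa\le0$ are never interior. Near a point of $\Omega_\sigma$, the function $\phi_H$ depends only on $H(\sigma)$. Near a point with $\kappa>0$ that lies in no cell, it equals $\phi_0$. This settles queries to $\phi_H$.

A query to $\phi_H^*$ at a vector $f$ is answered from $\phi_H$ near the unique maximizer $x_H$ of $f^\top x-\phi_H(x)$. Any local maximizer is this global one. If $x_0$ lies in no cell, then $x_H=x_0$.

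Suppose that $x_0\in\Omega_\sigma$. Let $H'$ agree with $H$ at $\sigma$ and vanish elsewhere. If $x_{H'}$ were outside $\Omega_\sigma$, then $\phi_{H'}=\phi_0$ near it, forcing $x_{H'}=x_0$, which is impossible. So $x_{H'}\in\Omega_\sigma$. Then $\phi_H=\phi_{H'}$ near $x_{H'}$, and $x_H=x_{H'}$. □

## 6 The Lower Bound

**Parameters.** Fix $\nu>2$ and integers $h\ge4$ and $s=2^\ell\ge2$, and put $N=h\ell$. Let $q$ be a large power of two, and set

$$\Sigma=\mathbb F_q^N,\qquad B=|\Sigma|,\qquad T=B^h.$$

In this section $O(\cdot)$ may depend on $\nu,h,s$, while $q\to\infty$. When elements of $\Sigma$ occur as real coefficients, we identify them with $0,\dots,B-1$ by a fixed bijection.

A *state* is an element $\sigma\in\Sigma^s$. Given functions $\pi_1,\dots,\pi_T:\Sigma^s\to\Sigma$, *step* $t$ adds $\pi_t(\sigma)$, in $\mathbb F_q^N$, to the coordinate of $\sigma$ whose index is congruent to $t$ modulo $s$.

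**Tables.** A *table* is a vector of nonnegative variables indexed by a finite set. We treat it as a measure of arbitrary total mass. Requiring a function on one table to have the same law as a function on another gives one linear equation for each value.

An *assignment* gives nonnegative values to the tables, and values satisfying (4) to the blocks. Its *violation* $V$ is the sum of the absolute residuals of all equations. Transferring an event between two laws that are required to agree changes its mass by at most $V$. An assignment is *pure* if $V=0$, all table entries lie in $\{0,1\}$, and all blocks are at pure points.

Tables will be indexed by hash seeds, and a bar denotes the average over seeds. Once a true state is fixed, a value is *right* if it equals the value computed from the true state with the same seed. Otherwise it is *wrong*.

**Simulators.** Section 6.1 defines a fingerprint $\mathsf f_z(\sigma)$ with seed $z$. A *simulator* for a map $\Pi$ on states is a homogeneous linear system in tables and blocks. For every $z$ it has an *interface* $\mu_z$, which is the law of a pair $(a,a')$ of fingerprints under one of its tables. We require that for every $\sigma$, some pure assignment makes each $\mu_z$ the unit mass at $(\mathsf f_z(\sigma),\mathsf f_z(\Pi\sigma))$.

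**Lemma 12.** *For $0\le i\le h$, any $B^i$ consecutive steps have a simulator with $O(B^{2i+42})$ variables and equations and with coefficients $O(B^2)$. Its equations do not depend on the functions $\pi_t$. Each of its blocks has the form $K[\varphi\circ\pi_t]$ for a fixed $t$ and a fixed function $\varphi$. For every true input state and every assignment,*

$$\bar\mu(a\text{ right},\,a'\text{ wrong})\le O(B^{i/h-3})\,\bar\mu(a\text{ wrong})+O(B^4)\,V.\tag{5}$$

Here $\varphi\circ\pi_t$ is extended by zero to $\mathbb Z^s$.

**Outline of Analysis.** Section 6.1 constructs the hashes. Sections 6.2 and 6.3 prove Lemma 12 by induction on $i$. Section 6.4 deduces Theorem 2.

### 6.1 A Hash with a Linear Certificate

Let $\mathbb F$ be $\mathbb F_q$ or $\mathbb F_{q^{10}}$, so that $\Sigma\subseteq\mathbb F^N$. A seed is a vector $z\in\mathbb F^N$. We label each node $v$ of the complete binary tree with $s$ leaves by a vector $Y_v\in\mathbb F^N$.

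Leaf $j$ has label $\sigma_j$. For $r\in[N]$, the *$r$-prefix* of a leaf is its whole label, and that of an internal node consists of its first $r-1$ entries. For an internal node $v$, let $I_v^r$ be the concatenation of the $r$-prefixes of its children. Entry $r$ of $Y_v$ is the value at $z_r$ of the polynomial with coefficient list $I_v^r$.

The hash of $\sigma$ is the root label. It is additive in $\sigma$. The list $I_v^r$ has at most $2N$ entries and does not depend on $z_r,\dots,z_N$. We use two instances:

- the *fingerprint* $\mathsf f_z$, over $\mathbb F_{q^{10}}$, with $B^{10}$ seeds and $B^{10}$ values;
- the *bucket hash* $\mathsf b_t$, over $\mathbb F_q$, with $B$ values and $B$ seeds, which we number $t=1,\dots,B$.

Let $Y'$ be a second labeling, possibly with its own seed $z'$. We assume that its leaf labels are functions of the symbols $\sigma_j$, and that each internal label is a function of the labels of the two children.

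**Definition 13.** The *tree system* for $(Y,Y')$ has one table for every pair of seeds and every internal node $v$. The table is indexed by the labels $(Y,Y')$ of both children of $v$, where a leaf is represented by its symbol. These determine the labels of $v$. We impose:

- **(H1)** If $u$ is an internal child of $v$, then $(Y_u,Y'_u)$ has the same law in the tables of $u$ and $v$.
- **(H2)** For every $r$, the law of $I_v^r$ in the table of $v$ is unchanged when $z_r$ is replaced by $0$.

If $Y'$ is also a hash, we impose (H2) for it too. We write $\rho_{z,z'}$ for the law of the two root labels.

For any state, unit masses at its true labels solve this system. The next lemma shows that every approximate solution obeys a collision bound, although its tables may vary with the seed.

**Lemma 14.** *Let $Z=|\mathbb F|^N$ be the number of seeds of $Y$. For every true state and every assignment,*

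$$\bar\rho(Y\text{ right},\,Y'\text{ wrong})=O\big(Z^{1/h-1}\bar\rho(Y\text{ wrong})+V\big).$$

*Proof.* Put $f=|\mathbb F|$, and let $P_v$ denote mass in the table of $v$, averaged over seeds. Set $\tau_v=\infty$ if $Y_v$ is right. Otherwise set $\tau_v=0$ for a leaf, and let $\tau_v$ be the index of the first wrong entry for an internal node. Let $W_0$ be the maximum, over the leaves, of the mass on which that leaf is wrong in its parent's table.

**One entry.** Let $u$ be a child of $v$, and let $0\le r'<r\le N$. Fix $z'$ and all coordinates of $z$ other than $z_r$. The event $\{\tau_u=r',\tau_v>r-1\}$ is a set of values of $I_v^r$, and this set does not depend on $z_r$. Each of these values differs from the true list. So it makes entry $r$ of $Y_v$ right for fewer than $2N$ choices of $z_r$.

By (H2), the law of $I_v^r$ is within $V$ in $\ell_1$ of its law at $z_r=0$. Averaging over $z_r$, and then over the other seeds, gives

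$$P_v(\tau_u=r',\tau_v>r)\le\frac{2N}f\,P_v(\tau_u=r',\tau_v>r-1)+2V.$$

Iterating, we obtain for $r'\le r\le N$

$$P_v(\tau_u=r',\tau_v>r)=O\big(f^{r'-r}P_v(\tau_u=r')+V\big).\tag{6}$$

**Induction on height.** We claim that a node $u$ of height $j$ with parent $v$ satisfies

$$P_v(\tau_u=r)=O(f^{j-r}W_0+V),\qquad 0\le r\le N.\tag{7}$$

This is clear for leaves. If $u$ is internal and $\tau_u=r$, then $\tau_u>r-1$ and some child $u'$ has $\tau_{u'}=r'\le r-1$. By (6) and induction, each such case has mass $O(f^{r'-r+1}f^{j-1-r'}W_0+V)$ in the table of $u$. There are $O(1)$ cases, and (H1) transfers their sum to the table of $v$. This proves (7).

**Lost errors.** Let $X$ be the sum of $P_v(Y_u\text{ wrong},Y_v\text{ right})$ over all internal nodes $v$ and their children $u$. By (6) with $r=N$ and (7),

$$X=O(f^{\ell-N}W_0+V)=O(Z^{1/h-1}W_0+V).$$

Following a wrong leaf upward and using (H1) gives $W_0\le\bar\rho(Y\text{ wrong})+X+O(V)$. For large $q$, it follows that $W_0=O(\bar\rho(Y\text{ wrong})+V)$.

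Finally, suppose that $Y_v$ is right and $Y'_v$ is wrong. Then some child $u$ has $Y'_u$ wrong. Either $Y_u$ is wrong, which is counted in $X$, or the same situation holds at $u$. It cannot hold at a leaf. Descending the tree with (H1), we get $\bar\rho(Y\text{ right},Y'\text{ wrong})\le X+O(V)$, which proves the lemma. □

### 6.2 Simulating One Step

*Proof of Lemma 12 for $i=0$.* Let the step use the function $\pi$. For each $j\in[s]$, take the tree system for the fingerprint and the labeling that carries $\sigma_j$ from leaf $j$ to the root. Denote its root law by $\rho_z^j(a,y)$, where $y\in\Sigma$.

Add a table $\lambda_z(a,v)$ with $v\in\Sigma$, and require $a$ to have the same law under $\lambda_z$ and under each $\rho_z^j$. By additivity, $a$ and the increment $v$ determine the new fingerprint $a'$. Let $\mu_z$ be the law of $(a,a')$ under $\lambda_z$.

Put $\varphi_1(v)=v/B$ and $\varphi_2(v)=1-v^2/B^2$. For every $z$, $a$ and $\varphi\in\{\varphi_1,\varphi_2\}$, add a block $(\kappa,u,w)$ of type $K[\varphi\circ\pi]$, with equations

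$$\kappa=\sum_v\lambda_z(a,v),\qquad u_j=\sum_yy\,\rho_z^j(a,y),$$

$$w=\sum_{j,y}y^2\rho_z^j(a,y)+\epsilon\sum_v\varphi(v)\lambda_z(a,v).$$

For any input state, unit masses at the true values give a pure assignment. The size is $O(B^{32})$.

Fix the true state $\sigma$, and put $v^*=\pi(\sigma)$ and $a=\mathsf f_z(\sigma)$. Substituting the equations into (4) gives

$$\epsilon\sum_v\big(\varphi(v^*)-\varphi(v)\big)\lambda_z(a,v)\le\sum_{j,y}(y-\sigma_j)^2\rho_z^j(a,y)+O(B^2V).$$

We combine the two choices of $\varphi$ through the identity

$$\frac{(v-v^*)^2}{B^2}=\big(\varphi_2(v^*)-\varphi_2(v)\big)+\frac{2v^*}B\big(\varphi_1(v^*)-\varphi_1(v)\big).$$

Distinct symbols differ by at least $1$ and at most $B$. Therefore

$$\lambda_z(a,\,v\ne v^*)=O(B^4)\Big(\sum_j\rho_z^j(a,\,y\ne\sigma_j)+V\Big).$$

If $a$ is right and $a'$ is wrong, then $v\ne v^*$. Average over $z$ and apply Lemma 14. For the fingerprint, $Z^{1/h-1}\le B^{-7}$, so we obtain (5) with $i=0$. □

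### 6.3 Composing Simulators

*Proof of Lemma 12 for $i\ge1$.* Divide the steps into $B$ segments of length $B^{i-1}$. For each segment $t$ and each bucket $\beta\in\Sigma$, take a separate copy of the simulator for that segment. Add one tree system for the fingerprint and the bucket hash, with root laws $\rho_{z,t}$.

Add tables $\lambda_{z,t}(a_0,\beta,a,a')$. Here $a_0$ represents the fingerprint of the initial state, while $a$ and $a'$ represent the fingerprints before and after segment $t$. For $t=1$, keep only the entries with $a=a_0$. We impose:

- **(C1)** The law of $(a_0,\beta)$ under $\lambda_{z,t}$ is $\rho_{z,t}$.
- **(C2)** For $t<B$, the law of $(a_0,a')$ under $\lambda_{z,t}$ equals that of $(a_0,a)$ under $\lambda_{z,t+1}$.
- **(C3)** For each $\beta$, the measure $\sum_{a_0}\lambda_{z,t}(a_0,\beta,\cdot,\cdot)$ is the interface of copy $(t,\beta)$ at seed $z$.

The new interface is the law of $(a_0,a')$ under $\lambda_{z,B}$.

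For an input $\sigma$, we obtain a pure assignment by running segment $t$ in copy $(t,\mathsf b_t(\sigma))$, setting the other copies to zero, and placing unit masses at the true values in the new tables. There are $B^2$ copies and $O(B^{42})$ new variables and equations, which gives the size bound.

**Hash errors.** Fix the true input $\sigma$, so that $\beta$ is right in segment $t$ when it equals $\mathsf b_t(\sigma)$. Let $P_t$ be the average of $\lambda_{z,t}$ over $z$, and define

$$W=P_B(a_0\text{ wrong}),\qquad \Delta_t=P_t(a_0\text{ right},a'\text{ wrong}),\qquad \Delta_0=0,$$

$$X_t=P_t(a_0\text{ right},\beta\text{ wrong}),\qquad X'_t=P_t(\beta\text{ right},a_0\text{ wrong}).$$

The equations (C2) for different $t$ are distinct, so $P_t(a_0\text{ wrong})\le W+V$ for every $t$. By (C1) and Lemma 14 for the fingerprint,

$$\sum_tX_t=O(B^{-6}W+BV).\tag{8}$$

In particular, $\bar\rho(\beta\text{ wrong})=O(W+V)$. Now apply Lemma 14 with the bucket hash in the role of $Y$. It gives

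$$\sum_tX'_t=O(B^{1/h}W+BV).\tag{9}$$

**Propagation.** Let $\Lambda=O(B^{(i-1)/h-3})$ be the first coefficient in (5) for the segments. For large $q$ we have $\Lambda\le1/B$. Let $V_t$ be the violation inside copy $(t,\mathsf b_t(\sigma))$, so that $\sum_tV_t\le V$.

The event counted by $\Delta_t$ is covered by three events.

1. $a_0$ is right and $a$ is wrong. By (C2), this has mass at most $\Delta_{t-1}+V$.
2. $a_0$ is right and $\beta$ is wrong. This has mass $X_t$.
3. $\beta$ and $a$ are right and $a'$ is wrong. By (C3) and induction, this has mass at most $\Lambda P_t(\beta\text{ right},a\text{ wrong})+O(V+B^4V_t)$.

Splitting on $a_0$ gives $P_t(\beta\text{ right},a\text{ wrong})\le\Delta_{t-1}+V+X'_t$. Hence

$$\Delta_t\le(1+\Lambda)\Delta_{t-1}+X_t+\Lambda X'_t+O(V+B^4V_t).$$

Since $(1+\Lambda)^B\le3$, the bounds (8) and (9) yield

$$\Delta_B=O\big(B^{-6}W+\Lambda B^{1/h}W+B^4V\big).$$

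This is (5). The induction has only $h$ levels, so the implied constants remain independent of $q$. □

### 6.4 The Hard Instance

*Proof of Theorem 2.* Take $C=3000$. Let $h=\lfloor k/(200p)\rfloor\ge4$, and let $s$ be the largest power of two not exceeding $k-2$. Then

$$s\ge k/4>3p(2h+42).\tag{10}$$

**The program.** Take the simulator for all $T$ steps. For every $z$, require the law of $a$ under $\mu_z$ to be the unit mass at $\mathsf f_z(0)$. Add a tree system for the fingerprint and the first coordinate, with root law $\rho_z^{\rm out}(a',y)$. Require $a'$ to have the same law under $\mu_z$ and $\rho_z^{\rm out}$.

Restrict each table entry to $[0,1]$. To each equation, add the difference of two new slack variables in $[0,n^2]$. The objective is

$$\bar\rho^{\rm out}(y\text{ is odd})+B^5\cdot(\text{sum of all slack variables}).$$

Each interval is a block with a known $1$-self-concordant barrier, namely an affine image of $-\ln(1-x^2)$. For the blocks $K[H]$, take $\eta=1/(nB^6)$ and $\xi=\eta/B^5$.

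The program has at most $C_1B^{2h+42}$ variables, for a constant $C_1\ge1$. Choose the largest power of two $q$ for which this is at most $n$, and pad with unused intervals. Then $n=\Theta(B^{2h+42})$ and $B\le n^{1/50}$.

For $x^0$, set the table entries and the padding to their midpoints and the hidden blocks to $(1,0,4)$. Each residual is then $O(nB^2)$, and we cancel it with slacks placed symmetrically about $n^2/2$. The slacks also ensure $\mathbf A^\top\mathbf A\succeq\mathbf I$. By Point 1 of Lemma 11, we have a $(k,\nu,n^2)$-instance. Its explicit data $\mathbf A,b,c,x^0$ do not depend on the functions $\pi_t$.

**A solution reveals the last state.** Let $\sigma^0=0,\sigma^1,\dots,\sigma^T$ be the true states, and let $\chi\in\{0,1\}$ be the parity of $\sigma_1^T$.

Take the pure assignment of the true run, move each hidden block by $\eta e$, and absorb the change in the slacks. By Point 3 of Lemma 11 this point is feasible, so $\mathrm{OPT}\le\chi+1/B$.

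Conversely, consider any point of $K$, and let $V$ be its violation with the slacks removed. We have $\bar\mu(a\text{ wrong})\le V$, so (5) gives $\bar\mu(a'\text{ wrong})=O(B^4V)$. Lemma 14 then gives $\bar\rho^{\rm out}(y\text{ wrong})=O(B^4V)$. The total mass of $\bar\rho^{\rm out}$ is at least $1-2V$. For large $q$, therefore,

$$\bar\rho^{\rm out}(y\text{ is odd})+B^5V\ge\chi.$$

In a $(1/n)$-solution, the slacks sum to at least $V-n^{-1/2}$. Every such solution thus has objective value $\chi\pm o(1)$, and rounding this value gives $\chi$.

**Few rounds do not reveal it.** Choose the functions $\pi_t$ independently and uniformly, in the following way. Draw independent uniform increments $v_1,\dots,v_T\in\Sigma$, which determine the true states. Draw independent uniform functions $\tilde\pi_t$. Let $\pi_t$ agree with $\tilde\pi_t$, except that $\pi_t(\sigma^{t-1})=v_t$.

By Point 4 of Lemma 11, each query reads at most one entry of one $\pi_t$, and the query determines which entry. Suppose that the algorithm uses at most $T/s-1$ rounds. Consider a modified run in which round $j$ is answered from $\pi_t$ for $t\le js$ and from $\tilde\pi_t$ for $t>js$.

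In the modified run, the queries of round $j$ are independent of the increments $v_t$ with $t>(j-1)s$. Any $s$ consecutive increments randomize all coordinates. So for $t>js$, the state $\sigma^{t-1}$ is uniform given those queries. Each query therefore reads an entry at which the two runs could differ with probability at most $B^{-s}$.

There are at most $n^{p+2}\le n^{3p}$ queries in total. By (10), the two runs agree with probability $1-o(1)$. In the modified run the output is independent of the last $s$ increments, so it predicts $\chi$ with probability $1/2$. The true run therefore succeeds with probability at most $1/2+o(1)$, a contradiction.

The algorithm thus needs $\Omega(B^h)=\Omega(n^{h/(2h+42)})$ rounds. Since $h\ge k/(250p)$,

$$\frac h{2h+42}>\frac12-\frac{11}h>\frac12-\frac{Cp}k.$$

This proves the theorem for large $n$. □

## 7 A Matching Upper Bound

We show that extra queries allow longer steps along the central path. Let $\Phi=\sum_i\phi_i$, which has parameter $\vartheta=m\nu$. For a vector $f$, let $x(f)$ minimize $f^\top x+\Phi(x)$ subject to $\mathbf A^\top x=b$. A feasible point $y$ is *close to* $x(f)$ if $\|y-x(f)\|_{x(f)}\le1/4$.

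**Lemma 15.** *Let $E\ge1$, and suppose that $(f'-f)^\top(x(f)-x(f'))\le E$. From a point close to $x(f)$, one can find a point close to $x(f')$ in $O(\log 2m)$ rounds, with at most $(3000\nu E^2)^k$ queries per block in each round.*

*Proof.* Write $x=x(f)$ and $x'=x(f')$, and let $y$ be the given point.

**Locating the target.** The optimality conditions give $\sum_i(g_{x_i}-g_{x'_i})^\top(x'_i-x_i)\le E$. By Point 3 of Lemma 5, the vector $x'_i-x_i$ has norm at most $2E$ at both $x_i$ and $x'_i$.

Hence $K_i$ contains both $\mathcal E(x_i)$ and $x'_i+(x'_i-x_i)/(2E)$. By convexity, it contains $x'_i\pm v/(2E+1)$ whenever $\|v\|_{x_i}\le1$. Lemmas 5 and 6 now give

$$\|v\|_{x'_i}\le12\nu E\|v\|_{x_i}\le16\nu E\|v\|_{y_i},\qquad \|x'_i-y_i\|_{y_i}\le3E.$$

Query $y_i$, and then query a $1/(480\nu E)$-net of the ball of radius $3E$ about $y_i$ in the norm $\|\cdot\|_{y_i}$. Such a net needs at most $(3000\nu E^2)^k$ points. One of them is within $1/30$ of $x'_i$ in $\|\cdot\|_{x'_i}$.

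**Refinement.** Each interior query point $p$ gives a convex upper bound on $\phi_i$, namely

$$v\mapsto\phi_i(p)-g_p^\top(v-p)+\omega_*(\|v-p\|_p)\qquad\text{on }\|v-p\|_p\le\tfrac12,$$

extended by $+\infty$. We have $\omega_*(\rho)-\omega(\rho)\le\rho^3$ for $\rho\le1/2$. So if $r=\|p-x'_i\|_{x'_i}\le1/3$, this bound exceeds $\phi_i$ at $x'_i$ by at most $4r^3$.

Let $\hat\phi_i\ge\phi_i$ be the largest convex function below all the bounds collected so far, and put $e_i=\hat\phi_i(x'_i)-\phi_i(x'_i)$. The net ensures $e_i\le4/30^3$.

Minimize $f'^\top v+\sum_i\hat\phi_i(v_i)$ subject to $\mathbf A^\top v=b$. Let $y'$ be a minimizer, and put $r_i=\|y'_i-x'_i\|_{x'_i}$. By Point 4 of Lemma 5,

$$\sum_i\omega(r_i)\le f'^\top(y'-x')+\Phi(y')-\Phi(x')\le\sum_ie_i.\tag{11}$$

Now query every $y'_i$. The new value of $e_i$ is at most $4\min(r_i,1/30)^3$. This is at most $\omega(r_i)/2$, because $\omega$ is increasing and $\omega(r)\ge r^2/3$ for $r\le1/2$. Thus $\sum_ie_i$ halves in each round. After $O(\log2m)$ rounds, the middle term of (11) is at most $\omega(1/4)$, and $y'$ is close to $x'$. □

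*Proof of Theorem 3.* If $Q<(3000\nu)^k$, then $Q^{-1/(4k)}=\Omega(1)$ and classical path following [NN94] suffices. Otherwise put $E=(Q^{1/k}/(3000\nu))^{1/2}\ge1$.

Fix a vector $f$. On $\ker\mathbf A^\top$, the optimality condition reads $tf=-\nabla\Phi(x(tf))$. Differentiating in $t$ shows that $-\frac d{dt}f^\top x(tf)$ is $t^{-2}$ times the squared dual local norm of this restricted gradient. It is therefore at most $\vartheta/t^2$, and

$$(t'-t)f^\top\big(x(tf)-x(t'f)\big)\le\vartheta\,\frac{(t'-t)^2}{tt'}.$$

So one application of Lemma 15 can multiply or divide $t$ by $1+\min(1,\sqrt{E/\vartheta})$.

The given point is $x^0=x(f^0)$ for $f^0=-\nabla\Phi(x^0)$, and Point 2 of Lemma 5 gives $|f_i^0|\le\nu U$. Follow $x(tf^0)$ from $t=1$ down to $t_0=(nU\nu)^{-O(1)}$, chosen so small that $t_0(c-f^0)^\top x$ varies by at most $1$ on $K$. One more application of Lemma 15 moves to $x(t_0c)$. Then follow $x(tc)$ up to $t=2\vartheta/\delta$.

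A point close to the last center has gap at most $(\vartheta+\sqrt\vartheta/4)/t\le\delta$. We used $O((1+\sqrt{\vartheta/E})L)$ applications of Lemma 15, each taking $O(L)$ rounds. This is the claimed bound. □

**AI Use Disclosure.** This paper was written by an AI system. Its proofs have not been independently refereed.
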